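# Trading state samples for gradient samples in context-aware controller inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Context-aware controller inference stabilizes a high-dimensional system with $r$ unstable eigenvalues from $r$ well-chosen samples of its linearization, provided that the left eigenspace of these eigenvalues is known exactly. This work replaces the eigenspace by finitely many gradient (adjoint) samples, takes the state samples from the nonlinear system, and determines how the two kinds of samples trade against each other. Let the system have $p$ inputs and no eigenvalues in $\rho\le|z|\le\mu$, and let $\gamma$ measure how weakly the inputs reach the unstable dynamics. To leading order in $\log\gamma$, guaranteed stabilization from $T$ state samples and $q$ gradient samples requires, in the worst case,
$$T\log(1/\rho)+q\log(\mu/\rho)\ \ge\ \min(r,p)\log\gamma .$$
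An explicit procedure attains this threshold in every state dimension once $T\log(\mu/\rho)\ge\min(r,p)\log\gamma$. Deterministic sampling cannot avoid this side condition. For $r\le p$, random sampling removes it at a cost that is logarithmic in the dimension.

## 1 Introduction

A stabilizing controller has to move only the unstable eigenvalues of a system, and these are often few. Werner and Peherstorfer [1, Thm. 1 and Cor. 1] turned this into a data-driven method. If data projected onto the left unstable eigenspace are informative for stabilization, then the lifted controller stabilizes the system, and there exist $r$ state samples for which this happens. The theorem needs the exact eigenspace and data from the linearized system, and the corollary does not say how to find the $r$ samples. The eigenspace is estimated from gradient samples, which the theory does not count although they dominate the cost. The flow example in [1] uses 4 state samples and 655 gradient samples.

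Data informativity [2] and its refinements [3–6] need a number of samples that grows with the dimension of the reachable states. Hu, Wierman and Qu [7] obtain a periodic controller for an $N$-dimensional linear system from $O(r\log N)$ steps of one trajectory under spectral assumptions; see [8] for noisy systems. Closest to this work, Toso, Ye and Anderson [9] estimate the left eigenspace from a number of adjoint samples that is logarithmic in $N$, and then run a policy gradient method with sample complexity $\widetilde O(r^2p)$. Lower bounds for learning to stabilize, such as [10, 11], do not allow adjoints. The value of products with the transpose has been studied for linear equations and other matrix problems [12–14]. We are not aware of an earlier result that gives the trade-off between state and gradient samples for stabilization.

We prove three results. Theorem 1 is a stabilization test for inexact state data and arbitrary gradient samples. Its error term contains the *product* of a state residual and a gradient residual, and the setting of [1] is the case in which the second factor vanishes. Theorem 2 gives a sampling procedure whose static gain passes the test, with both kinds of samples counted. Theorem 3 shows that no adaptive or randomized strategy improves the leading constants. In particular, one gradient sample is worth $\log(\mu/\rho)/\log(1/\rho)$ state samples. In place of the eigenspace, our procedure needs to know $r$ and a few scalar bounds.

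## 2 Preliminaries

### 2.1 Stabilizing steady states with static feedback

Consider $x(t+1)=f(x(t),u(t))$ with $x(t)\in\mathbb R^N$ and $u(t)\in\mathbb R^p$, where the steady state has been shifted to the origin. Let $(A,B)$ be the linearization there. We assume that, for some $L>0$,
$$\|f(x,u)-Ax-Bu\|\le L\|(x,u)\|^2\qquad\text{if }\|(x,u)\|\le 1/L. \tag{1}$$
Every twice continuously differentiable $f$ has this property. Norms are Euclidean or spectral unless marked otherwise, and $\sigma_j$ is the $j$th largest singular value. A gain $K$ stabilizes $(A,B)$ if $A+BK$ has spectral radius below one. Then $u=Kx$ locally stabilizes the nonlinear system [1, Prop. 1].

We assume that $(A,B)$ is stabilizable with $r\ge1$ unstable eigenvalues. Eigenvalues on the unit circle can be moved outside by multiplying $f$ with a number slightly larger than one. Section 3 also covers $\dot x=f(x,u)$ through the map $x+\tau f(x,u)$. For small $\tau>0$ this map has the same number of unstable eigenvalues, and a gain that stabilizes it stabilizes the differential equation.

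### 2.2 Problem formulation

A *state sample* is a triple $(u,x,f(x,u))$, and a *gradient sample* is a pair $(y,A^{\mathsf T}y)$. We collect $T$ state samples, possibly rescaled, as the columns of $(U_-,X_-,X_+)$ and $q$ gradient samples as the columns of $(Y_-,Y_+)$. Given a bound $\delta\ge0$ on the nonlinear remainder, a model $(A,B)$ *explains the data* if
$$\|X_+-AX_--BU_-\|\le\delta,\qquad Y_+=A^{\mathsf T}Y_- . \tag{2}$$
For linear systems we take $\delta=0$.

Fix $r$, $p$ and $0<\rho<1<\mu$, and set
$$s=\min(r,p),\qquad a=\log(1/\rho),\qquad b=\log(\mu/\rho).$$
Write $\mathcal R(z)=(z-A)^{-1}$ and $G(z)=\mathcal R(z)B$, and let $\Pi$ be the spectral projector of the unstable eigenvalues. For $\gamma\ge1$, the class $\Sigma(\kappa,\gamma)$ consists of the real models with the following properties.

* **(A1)** $\|A\|,\|B\|\le\kappa$, exactly $r$ eigenvalues of $A$ lie outside the unit circle, and $\|\mathcal R(z)\|\le\kappa$ for $\rho\le|z|\le\mu$.
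* **(A2)** $\sigma_r\big(\Pi\,[B,AB,\dots,A^{r-1}B]\big)\ge1/\gamma$.

Every unstable, stabilizable model without eigenvalues on the unit circle belongs to such a class. Multiple eigenvalues and Jordan blocks are allowed. Following [2, 5], the data are *informative* if one gain stabilizes all models in $\Sigma(\kappa,\gamma)$ that explain them. We ask for which $(T,q)$ informative data can be collected.

Let $d$ be the monic polynomial of degree $r$ whose roots are the unstable eigenvalues. These roots have modulus at most $\kappa$ and distance at least $1/\kappa$ from the annulus in (A1). Together with Cauchy's formula on $|z|=\rho$, this gives
$$d(A)\Pi=0,\qquad |d(z)|\ge\kappa^{-r}\ \ (\rho\le|z|\le\mu),\qquad \|A^k(I-\Pi)\|\le\kappa\rho^{k+1}. \tag{3}$$

## 3 Inferring controllers without the unstable eigenspace

In this section, $c$ and $C$ are positive constants that depend only on $r,p,\rho,\mu,\kappa$ and a failure probability $\eta$. They may change from line to line, and the same convention applies to $O(\cdot)$.

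### 3.1 Estimating loop gains from two residuals

We assume that $U_-$ has full row rank; otherwise we restrict the inputs to its range. Let $\Theta(z)$ be any complex matrix with $U_-\Theta(z)=I$, and define the *state residual*
$$R=(X_+-zX_-)\Theta .$$
For a matrix $K$ with $N$ columns, define the *gradient residual* $R_K$ by
$$\Lambda_K=K\big((zY_--Y_+)^{\mathsf T}\big)^\dagger,\qquad R_K=K-\Lambda_K(zY_--Y_+)^{\mathsf T},$$
where $\dagger$ is the Moore–Penrose inverse. Thus $R_K$ has the least norm among all matrices $K-\Lambda Y_-^{\mathsf T}(z-A)$. Without gradient samples, $R_K=K$ and terms with $\Lambda_K$ are absent. Finally, set
$$G_K=KX_-\Theta+\Lambda_KY_-^{\mathsf T}R,\qquad e_K=\kappa\big(\|R_K\|\,\|R\|+\delta\|K\|\,\|\Theta\|\big). \tag{4}$$
These functions of $z$ are computable from the data. The following lemma is a data-based form of the primal–dual error bound from model reduction [15].

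**Lemma 1.** *If $(A,B)$ explains the data and $\|\mathcal R(z)\|\le\kappa$, then $\|KG(z)-G_K(z)\|\le e_K(z)$.*

*Proof.* Let $E=X_+-AX_--BU_-$. Then $R=B-(z-A)X_-\Theta+E\Theta$, so $G=X_-\Theta+\mathcal R(R-E\Theta)$. Also $K\mathcal R=\Lambda_KY_-^{\mathsf T}+R_K\mathcal R$. Hence
$$KG-G_K=R_K\mathcal RR-K\mathcal RE\Theta. \qquad\square$$

### 3.2 Certifying stabilization from data

A real gain $K$ *passes the test* if there is a continuous square matrix function $D$ on the unit circle such that $\det D$ has winding number $r$ and
$$\|I-G_K(z)-D(z)\|+e_K(z)<\sigma_{\min}(D(z))\qquad\text{for }|z|=1. \tag{5}$$
The next theorem combines Lemma 1 with the Nyquist criterion.

**Theorem 1.** *A gain that passes the test stabilizes every model that explains the data, has at most $r$ unstable eigenvalues and satisfies $\|\mathcal R(z)\|\le\kappa$ on the unit circle. In particular, the data are informative, and the gain locally stabilizes every nonlinear system whose linearization is such a model.*

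*Proof.* By Lemma 1 and (5), every matrix on the segment between $D(z)$ and $I-KG(z)$ is invertible. Therefore
$$\det(I-KG(z))=\frac{\det(z-A-BK)}{\det(z-A)}$$
has no zero on the unit circle and has winding number $r$. By the argument principle, this is the number of unstable eigenvalues of $A$ minus that of $A+BK$. The latter number is thus zero. $\square$

In the setting of [1], the test is necessary and sufficient.

**Corollary 1.** *Let $(A,B)$ satisfy (A1) and explain the data with $\delta=0$. Let the range of $Y_-$ contain a basis $W$ of the left unstable eigenspace. Then $K=\widehat KW^{\mathsf T}$ passes the test if and only if it stabilizes $(A,B)$.*

*Proof.* With $W^{\mathsf T}A=\widehat AW^{\mathsf T}$, we have $K=\widehat K(z-\widehat A)^{-1}W^{\mathsf T}(z-A)$. Hence $R_K=0$, $e_K=0$ and $G_K=KG$. If $K$ is stabilizing, take $D=I-KG$. The converse is Theorem 1. $\square$

The value of $\kappa$ plays no role here. The gains certified by [1, Thm. 1] have the form $\widehat KW^{\mathsf T}$ and map into the range of $U_-$ by [2, Thm. 16]. They therefore pass the test when $Y_-=W$.

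### 3.3 Decay of the residuals

Both residuals are bounded with filter polynomials, as in the analysis of Krylov methods [16]. On the unit circle they decay at different rates, which causes the trade-off.

**Lemma 2.** *Assume (A1) and let $k\ge0$ be an integer.*

1. *For $1\le|z|\le\mu$, there is a polynomial $\psi$ of degree less than $k$, with coefficients bounded by $C$, such that $\|I-\psi(A)(z-A)\|\le C(\rho/|z|)^k$.*
2. *For $|z|=1$, there is a polynomial $\varphi$ of degree less than $k$ such that $\|\Pi-\varphi(A)(z-A)\|\le C(\rho/\mu)^k$.*

*Proof.* For $k<r$, take the zero polynomial. Now let $k\ge r$.

For the first part, set $\pi(\zeta)=(\zeta/z)^{k-r}d(\zeta)/d(z)$ and $\psi(\zeta)=(1-\pi(\zeta))/(z-\zeta)$. By (3), $\|\pi(A)\|\le C(\rho/|z|)^k$. The polynomial $\pi$ is a combination of $r+1$ powers $(\zeta/z)^j$ with bounded weights that sum to one. Since $(1-(\zeta/z)^j)/(z-\zeta)=\sum_{i<j}z^{-i-1}\zeta^i$, the coefficients of $\psi$ are bounded.

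For the second part, let $\chi$ be the polynomial of degree less than $r$ that interpolates $\zeta^{r-k}/(z-\zeta)$ at the roots of $d$, with multiplicities. Hermite's formula gives
$$\chi(\zeta)=\frac1{2\pi\mathrm i}\oint\frac{d(\omega)-d(\zeta)}{\omega-\zeta}\,\frac{\omega^{r-k}}{(z-\omega)\,d(\omega)}\,\mathrm d\omega ,$$
taken over the boundary of $\mu\le|\omega|\le\kappa+1$. By (3), the coefficients of $\chi$ are at most $C\mu^{-k}$. Put $\varphi(\zeta)=\zeta^{k-r}\chi(\zeta)$. Then $d$ divides $1-\varphi(\zeta)(z-\zeta)$, so
$$\Pi-\varphi(A)(z-A)=-\varphi(A)(z-A)(I-\Pi).$$
The bound follows from (3). $\square$

### 3.4 Computational approach and sample counts

Algorithm 1 observes $s$ short trajectories that start at the steady state. Variant I starts the gradient samples from a preliminary gain, and Variant II starts them from random vectors. Step 5 is a Ho–Kalman realization [17] from contour moments; cf. [18].

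---

**Algorithm 1.** Controller inference from state and gradient samples.

*Input:* $r,\rho,\mu,\kappa,L$ and integers $m\ge1$, $n\ge0$.

1. If $p>r$, draw a uniformly random $J\in\mathbb R^{p\times r}$ with orthonormal columns. Otherwise let $J=I$. Replace $f(x,u)$ by $f(x,Ju)$, which has $s$ inputs.
2. Set $\delta=(\rho/\mu)^{m+n}/\sqrt m$ and $h=\delta/(\sqrt s\,L(2\kappa)^{2m})$. For each input channel, start at $x(0)=0$, apply an impulse of size $h$ at time $0$, and record $m$ transitions. Divide these data by $h$.
3. Let $\Theta(z)$ minimize $\|R\|_{\mathrm F}^2+m^{-1}(\rho/|z|)^{2m}\|\Theta\|_{\mathrm F}^2$ subject to $U_-\Theta=I$.
4. In Variant I, set $\Omega=I_N$. In Variant II, draw a uniformly random $\Omega\in\mathbb R^{N\times r}$ with orthonormal columns and take gradient samples at $(A^{\mathsf T})^j\Omega$ for $0\le j<n$.
5. From the data collected so far, compute
$$\widetilde F_j=-\frac1{2\pi\mathrm i}\oint_{|z|=\mu}z^{-j}G_{\Omega^{\mathsf T}}(z)\,\mathrm dz,\qquad \widetilde F_-=[\widetilde F_{r+1},\dots,\widetilde F_2],\qquad \widetilde F_+=[\widetilde F_r,\dots,\widetilde F_1].$$
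Let $V_1\Sigma_1V_2^{\mathsf T}$ be the rank-$r$ truncated singular value decomposition of $\widetilde F_-$, and set
$$V=V_1\Sigma_1^{-1},\qquad \widetilde A=V^{\mathsf T}\widetilde F_+V_2,\qquad \widetilde B=\widetilde AV^{\mathsf T}\widetilde F_1 .$$
6. Let $\widehat K$ be the linear-quadratic regulator of $(\widetilde A,\widetilde B)$ with identity weights. Set $D(z)=I-\widehat K(z-\widetilde A)^{-1}\widetilde B$ and $K_0=\widehat KV^{\mathsf T}\Omega^{\mathsf T}$.
7. In Variant I, take gradient samples at $(A^{\mathsf T})^jK_0^{\mathsf T}$ for $0\le j<n$.
8. Using all data, minimize $\sup_{|z|=1}\big(\|I-G_K-D\|+e_K\big)$ over $K\in\mathbb R^{s\times N}$. If (5) holds, return $JK$.

---

The integrands are continuous and symmetric under conjugation, so the $\widetilde F_j$ are real. Step 8 is a coercive convex problem because $G_K$ and $R_K$ are linear in $K$ and $\delta>0$.

**Theorem 2.** *For $\eta\in(0,1)$ there is $C_0=C_0(r,p,\rho,\mu,\kappa,\eta)$ with the following property. Let $f$ satisfy (1) with $(A,B)\in\Sigma(\kappa,\gamma)$. With probability at least $1-\eta$, Algorithm 1 collects informative data and returns a gain that locally stabilizes $f$, in each of these cases.*

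* *Variant I, which uses $T=sm$ and $q=sn$ samples, if*
$$am+bn\ge\log\gamma+C_0\quad\text{and}\quad bm\ge\log\gamma+C_0 .$$
*For $p\le r$, this variant is deterministic and always succeeds.*
* *Variant II, which uses $T=sm$ and $q=rn$ samples, if*
$$am+bn\ge\log\gamma+\tfrac12\log N+C_0 .$$

Variant II with $m=1$ is a constructive form of [1, Cor. 1]. It uses $\min(r,p)$ samples of the nonlinear system and $(r/b)\log(\gamma\sqrt N)+O(1)$ gradient samples. The counts of Variant I do not depend on $N$.

*Proof.* Define
$$\Gamma=\gamma,\quad \varepsilon=\Gamma\max(e^{-bm},e^{-am-bn})\qquad\text{in Variant I},$$
$$\Gamma=\gamma\sqrt N,\quad \varepsilon=\Gamma e^{-am-bn}\qquad\text{in Variant II}.$$
The hypotheses say that $\varepsilon\le e^{-C_0}$. No constant below depends on $C_0$, so we may take $\varepsilon$ as small as needed.

*Random choices.* If $p>r$, choose $Z\in\mathbb R^{p\times r}$ with orthonormal columns and $\Pi B=\Pi BZZ^{\mathsf T}$. Replacing $B$ by $BJ$ multiplies the singular value in (A2) by at least $\sigma_r(Z^{\mathsf T}J)$. This factor is almost surely positive, and its law depends only on $r$ and $p$. It is therefore at least $c$ with probability $1-\eta/2$. From now on, $B$ stands for $BJ$.

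In Variant II, write $\Omega=\Omega_0(\Omega_0^{\mathsf T}\Omega_0)^{-1/2}$ with a standard Gaussian $\Omega_0$, and let $V_{\mathrm u}$ be an orthonormal basis of the range of $\Pi$. The matrix $\Omega_0^{\mathsf T}V_{\mathrm u}$ is an $r\times r$ standard Gaussian matrix, and $\mathbb E\|\Omega_0\|_{\mathrm F}^2=rN$. Hence $\sigma_r(\Omega^{\mathsf T}V_{\mathrm u})\ge c/\sqrt N$ with probability $1-\eta/2$.

Let $F_j=A^{-j}\Pi B$, with the inverse taken on the range of $\Pi$, and form $F_\pm$ as in Step 5. Then $F_+=AF_-$, and $A^{r+1}F_-$ is the matrix in (A2). On the events above,
$$\sigma_r(\Omega^{\mathsf T}F_-)\ge c/\Gamma. \tag{6}$$

*State residual.* Since $Lh(2\kappa)^m\le1$, induction with (1) gives $\|(x(t),u(t))\|\le h(2\kappa)^t$ for $t\le m$. After division by $h$, the remainder at time $t$ is at most $Lh(2\kappa)^{2t}$. A second induction gives the same bound for the distance of $x(t)/h$ from the linear impulse response. Summing squares shows that (2) holds and that $X_\pm$ differ from the linear data by at most $2\delta$.

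Take $\psi$ from Lemma 2 with $k=m-1$. For the linear data, its coefficients define a feasible $\Theta$ with $X_-\Theta=\psi(A)B$, $R=B-(z-A)\psi(A)B$ and $\|\Theta\|\le C\sqrt m$. Passing to the actual data changes $R$ by at most $C\sqrt m\,\delta\le C(\rho/|z|)^m$. The minimizer in Step 3 therefore satisfies, for $1\le|z|\le\mu$,
$$\|R\|\le C(\rho/|z|)^m,\qquad \delta\|\Theta\|\le C(\rho/\mu)^{m+n}. \tag{7}$$

*Reduced model.* The Laurent expansion of $G$ on the annulus gives
$$F_j=-\frac1{2\pi\mathrm i}\oint_{|z|=\mu}z^{-j}G(z)\,\mathrm dz\qquad(j\ge1).$$
On this contour, $\|R_{\Omega^{\mathsf T}}\|=1$ in Variant I. In Variant II, the first part of Lemma 2 gives $\|R_{\Omega^{\mathsf T}}\|\le C(\rho/\mu)^n$. In both cases, Lemma 1 and (7) yield
$$\|\widetilde F_j-\Omega^{\mathsf T}F_j\|\le C\varepsilon/\Gamma\qquad(1\le j\le r+1).$$
With (6), it follows that $\|V\|\le C\Gamma$. Put $W=\Pi^{\mathsf T}\Omega V$. Then
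$$W^{\mathsf T}F_j=V^{\mathsf T}\widetilde F_j+O(\varepsilon),\qquad H:=W^{\mathsf T}F_-=V_2^{\mathsf T}+O(\varepsilon). \tag{8}$$
So the $r$ singular values of $H$ lie in $[1/2,2]$, and $W$ is an exact basis of the left unstable eigenspace. It is used only in this proof.

Define $\widehat A$ and $\widehat B$ by $W^{\mathsf T}A=\widehat AW^{\mathsf T}$ and $\widehat B=W^{\mathsf T}B$. Then
$$\widehat AH=W^{\mathsf T}F_+,\qquad \widehat B=\widehat AW^{\mathsf T}F_1,\qquad [\widehat B,\dots,\widehat A^{r-1}\widehat B]=\widehat A^{r+1}H. \tag{9}$$
Because $d(A)F_{r+1}=0$, the block $F_1$ is a combination of $F_2,\dots,F_{r+1}$ with bounded weights. Hence $\|W^{\mathsf T}F_+\|\le C$ and $\|\widehat A\|,\|\widehat B\|\le C$. Since $|\det\widehat A|\ge1$, also $\|\widehat A^{-1}\|\le C$. By (9), $(\widehat A,\widehat B)$ lies in a fixed compact set of controllable pairs with spectrum in $|z|\ge\mu$. A similar normalization is used in [6].

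Equations (8) and (9) give $\widetilde A=\widehat A+O(\varepsilon)$ and $\widetilde B=\widehat B+O(\varepsilon)$. For small $\varepsilon$, this pair lies in a fixed compact set of controllable pairs with spectrum outside the closed unit disc. On that set the linear-quadratic regulator is stabilizing and continuous. Thus $\|\widehat K\|\le C$ and $\sigma_{\min}(D)\ge c$ on the unit circle. Moreover, $\det D=\det(z-\widetilde A-\widetilde B\widehat K)/\det(z-\widetilde A)$ has winding number $r$.

*Passing the test.* Consider $K_*=K_0\Pi=\widehat KW^{\mathsf T}$. We have $\|K_0\|,\|K_*\|\le C\Gamma$ and, for $|z|=1$,
$$I-K_*G=I-\widehat K(z-\widehat A)^{-1}\widehat B=D+O(\varepsilon).$$
In both variants, the rows of $K_0A^j$ with $j<n$ lie in the row space of $Y_-^{\mathsf T}$. The second part of Lemma 2 therefore gives $\|R_{K_*}\|\le C\Gamma(\rho/\mu)^n$. With (7),
$$e_{K_*}\le C\,\Gamma\rho^m(\rho/\mu)^n\le C\varepsilon .$$
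By Lemma 1, the objective in Step 8 is at most $C\varepsilon$ at $K_*$, and hence at its minimizer. For small $\varepsilon$ this implies (5), and Theorem 1 applies. $\square$

## 4 Bounding the number of samples from below

A *strategy* takes at most $T$ state samples and $q$ gradient samples, at arbitrary points and in any order. It may adapt to earlier samples, use randomness, and know $B$. The next theorem shows that the coefficients in Theorem 2 cannot be improved.

**Theorem 3.** *Let $0<\rho'<\rho$ and $\mu'>\mu$, and set $a'=\log(1/\rho')$ and $b'=\log(\mu'/\rho')$. There are constants $\kappa_0$ and $C_1$, and for each $\eta\in(0,1)$ a constant $C_\eta$, such that the following holds for $\kappa\ge\kappa_0$ and $N\ge C_\eta(T+q+1)^2$.*

1. *If $a'T+b'q\le s\log\gamma-C_1$, then for every strategy there is a linear system in $\Sigma(\kappa,\gamma)$ on which the data are informative with probability at most $\eta$.*
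2. *If $b'T\le p\log\gamma-C_1$, then for every deterministic strategy there is a linear system in $\Sigma(\kappa,\gamma)$ on which the data are not informative.*

In this section, constants depend only on $r,p,\rho,\mu,\rho',\mu'$ unless indicated. For a matrix with $k$ singular values, $\operatorname{vol}$ denotes their product.

### 4.1 Robustness implied by informativity

The next lemma is a converse small-gain statement; cf. [19]. The destabilizing perturbation has to be real, invisible in both kinds of samples, and compatible with (A2).

**Lemma 3.** *Let $(A,B)\in\Sigma(\kappa/2,\gamma)$ explain the data with $\delta=0$. Assume that the common kernel of $A,A^{\mathsf T},B^{\mathsf T},X_-^{\mathsf T},Y_-^{\mathsf T}$ has dimension at least $p+4r+4$. Let $P$ and $Q$ be the orthogonal projectors onto $\ker X_-^{\mathsf T}$ and $\ker Y_-^{\mathsf T}$. If $K$ stabilizes all models in $\Sigma(\kappa,\gamma)$ that explain the data, then*
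$$|1-z^{-2}|\,\|P(z-A-BK)^{-1}Q\|\le C(r,\kappa)\qquad\text{for }|z|=1 .$$

*Proof.* Let $k=2r+2$. Choose a subspace $\mathcal E$ of dimension $2k$ in the common kernel on which $K$ also vanishes. Split an orthonormal basis of it into $E_1,\dots,E_k\in\mathbb R^{N\times2}$. The matrices $A$, $BK$, $P$ and $Q$ are block diagonal with respect to $\mathcal E^\perp\oplus\mathcal E$.

Fix $z_0=e^{\mathrm i\omega}\ne\pm1$, and let $\beta$ be the norm of $P(z_0-A-BK)^{-1}Q$. Since $|1-z_0^{-2}|=2|\sin\omega|$, it suffices to derive a contradiction when $\beta|\sin\omega|$ exceeds a large constant. Then $\beta>1$, so leading left and right singular vectors $u=Pu$ and $v=Qv$ are orthogonal to $\mathcal E$. As $u^*(z_0-A-BK)^{-1}v=\beta$, the matrix $z_0-A-BK-vu^*/\beta$ is singular.

Taking real and imaginary parts, we find real matrices $\Delta',\Delta''$ with
$$\Delta'+\Delta''/z_0=z_0^{2r+1}d(z_0)^{-2}\,vu^*/\beta .$$
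Define
$$\Delta(z)=d(z)^2z^{-2r-1}(\Delta'+\Delta''/z)=\sum_{j=1}^k\Delta_jz^{-j}.$$
Then $\Delta(z_0)=vu^*/\beta$, and the $\Delta_j$ are real with $\|\Delta_j\|\le C(r,\kappa)/(\beta|\sin\omega|)$. Let $V\in\mathbb R^{N\times2}$ hold an orthonormal basis of the span of $\operatorname{Re}u$ and $\operatorname{Im}u$, padded with a zero column if needed. Then $\Delta_j=Q\Delta_jVV^{\mathsf T}$. With $\tau=1/(2\kappa)$, set
$$A'=A+\tau E_1V^{\mathsf T}+\tau\sum_{j=1}^{k-1}E_{j+1}E_j^{\mathsf T}+\sum_{j=1}^k\tau^{-j}\Delta_jVE_j^{\mathsf T}.$$
Since $A'-A=Q(A'-A)P$, the model $(A',B)$ explains the data. For large $\beta|\sin\omega|$, we have $\|A'-A\|\le1/\kappa$ and $\|\Delta(z)\|\le1/\kappa$ on the unit circle. A Neumann series along the segment from $A$ to $A'$ then shows that $(A',B)$ satisfies (A1) with constant $\kappa$.

The coordinates in $\mathcal E$ form a delay line. Eliminating them from $z-A'$ gives the Schur complement $z-A-\Delta(z)$ on $\mathcal E^\perp$, and likewise with $A+BK$ in place of $A$. So $z_0$ is an eigenvalue of $A'+BK$.

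It remains to check (A2). The component of $(z-A')^{-1}B$ in $\mathcal E^\perp$ is
$$(z-A-\Delta)^{-1}B=G+(I-\mathcal R\Delta)^{-1}\mathcal R\Delta\mathcal RB .$$
Because of the factor $d^2$, both $\mathcal R\Delta$ and $\mathcal R\Delta\mathcal R$ are analytic for $|z|\ge1$, including infinity. The maximum principle gives $\|\mathcal R\Delta\|\le1/2$ there, so the last term has no poles in this region. Multiplying by $z^j$ and summing residues outside the unit circle shows that $\Pi A^jB$ is the orthogonal projection onto $\mathcal E^\perp$ of the corresponding matrix for $A'$. Hence $(A',B)$ satisfies (A2), which contradicts the assumption on $K$. $\square$

### 4.2 Limiting the progress made by one sample

A *record* in $\mathbb R^M$ is a list of vectors. It starts with the $k\le p$ orthonormal columns of a matrix $B_0$ and continues with pairs of a query and a reply, of two types $(x_i,g_i)$ and $(y_j,g_j')$, in any order. We require that

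* the $x_i$ are orthonormal, and so are the $y_j$;
* each $g_i$ is orthogonal to the earlier $y_j$, and each $g_j'$ is orthogonal to the earlier $x_i$.

The record defines the matrix
$$S_0=\sum_ig_ix_i^{\mathsf T}+\sum_jy_jg_j'^{\mathsf T}. \tag{10}$$
The product $S_0x_i$ is determined by the list up to $g_i$ and lies in its span. The same holds for $S_0^{\mathsf T}y_j$ and $g_j'$.

For a reply $g$, let $\widetilde g$ be its normalized component orthogonal to all preceding vectors. The record is *$\nu$-regular* if all $\widetilde g$ exist and the matrix with columns $g-\widetilde g$ has norm at most $\nu$. For $\nu=0$, the matrix (10) is a finite piece of the Fock space model of a circular element [20].

Fix $\alpha=(\rho+\rho')/2$. The next lemma says that each query $x_i$ shrinks the unexplored part of a resolvent by a limited factor, and that the queries $y_j$ do not help.

**Lemma 4.** *There are $\nu,\kappa_1,c>0$ such that every $\nu$-regular record satisfies*
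$$\|S_0\|\le3,\qquad \|(z-\alpha S_0)^{-1}\|\le\kappa_1\quad\text{for }|z|\ge\rho. \tag{11}$$
*If it contains $T$ queries $x_i$ and $P_t$ is the orthogonal projector onto the span of $x_1,\dots,x_t$, then*
$$\operatorname{vol}\big((I-P_T)(z-\alpha S_0)^{-1}B_0\big)\ge c\,(\rho'/|z|)^T\quad\text{for }1\le|z|\le\mu'. \tag{12}$$

*Proof.* The matrices $Z_1=\sum\widetilde g_ix_i^{\mathsf T}$ and $Z_2=\sum y_j\widetilde g_j'^{\mathsf T}$ are contractions with $Z_2Z_1=0$. Thus
$$I-\zeta(Z_1+Z_2)=(I-\zeta Z_2)(I-\zeta Z_1)$$
has an inverse of norm at most $(1-|\zeta|)^{-2}$ for $|\zeta|<1$. Since $\|S_0-Z_1-Z_2\|\le2\nu$, we obtain (11) for small $\nu$.

Put $H=(z-\alpha S_0)^{-1}B_0$ and $\mathcal G_t=H^*(I-P_t)H$. Fix $0\le t<T$ and $\xi\in\mathbb C^k$, and let $v=(I-P_t)H\xi$. Let $X$ and $\Xi_1$ collect the $x_i$ and $g_i$ with $i>t$. Let $Y$ and $\Xi_2$ collect the $y_j$ and $g_j'$ that come after $g_{t+1}$. Let $\widetilde\Xi_1,\widetilde\Xi_2$ hold the corresponding vectors $\widetilde g$.

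The vector $(z-\alpha S_0)v=B_0\xi-(z-\alpha S_0)P_tH\xi$ lies in the span of the vectors preceding $g_{t+1}$. Both $\widetilde\Xi_1$ and $\widetilde\Xi_2$ are orthogonal to this span. Therefore
$$(z/\alpha)\,\widetilde\Xi_l^{\mathsf T}v=\widetilde\Xi_l^{\mathsf T}\big(\Xi_1X^{\mathsf T}v+Y\Xi_2^{\mathsf T}v\big),\qquad l=1,2 .$$
Regularity and the orthonormality of the $\widetilde g$ give
$$|z/\alpha|\,\|\widetilde\Xi_2^{\mathsf T}v\|\le\|\widetilde\Xi_2^{\mathsf T}v\|+2\nu\|v\|,$$
$$|z/\alpha|\,\|\widetilde\Xi_1^{\mathsf T}v\|\ge\|X^{\mathsf T}v\|-\|\widetilde\Xi_2^{\mathsf T}v\|-2\nu\|v\| .$$
With $\nu'=2\nu/(1-\alpha)$, it follows that $|z/\alpha|\|\widetilde\Xi_1^{\mathsf T}v\|\ge\|X^{\mathsf T}v\|-\nu'\|v\|$. Since $\|X^{\mathsf T}v\|\le\|v\|$,
$$|z/\alpha|^2\|\widetilde\Xi_1^{\mathsf T}v\|^2\ge\|X^{\mathsf T}v\|^2-2\nu'\|v\|^2 .$$
Here $\|v\|^2=\xi^*\mathcal G_t\xi$ and $\|X^{\mathsf T}v\|^2=\xi^*(\mathcal G_t-\mathcal G_T)\xi$. Also $\|\widetilde\Xi_1^{\mathsf T}v\|^2\le\xi^*\mathcal G_{t+1}\xi$, because $\widetilde\Xi_1$ is orthogonal to $x_1,\dots,x_{t+1}$. Choose $\nu$ so that $\alpha^2(1-2\nu')\ge\rho'^2$, and set $\vartheta=(\rho'/|z|)^2$. Then
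$$\mathcal G_{t+1}\succeq\vartheta\,\mathcal G_t-\mathcal G_T .$$

The matrices $\mathcal H_t=\mathcal G_t+\mathcal G_T/(1-\vartheta)$ thus satisfy $\mathcal H_{t+1}\succeq\vartheta\mathcal H_t$, and $\mathcal H_0\succeq H^*H\succeq(\mu'+3)^{-2}I$. The difference $\mathcal H_t-\mathcal H_{t+1}$ has rank at most one. So $\mathcal H_t^{-1/2}\mathcal H_{t+1}\mathcal H_t^{-1/2}$ has $k-1$ eigenvalues equal to one, and the remaining one is at least $\vartheta$. Hence $\det\mathcal H_T\ge\vartheta^T\det\mathcal H_0$. Since $\mathcal H_T\preceq2\mathcal G_T/(1-\rho'^2)$, this proves (12). $\square$

Gaussian matrices produce regular records against every strategy. We use a standard conditioning argument; see [10, 21].

**Lemma 5.** *Let $S\in\mathbb R^{M\times M}$ have independent $\mathcal N(0,1/M)$ entries, and fix $B_0$. Suppose that $T$ products $Sx_i$ and $q$ products $S^{\mathsf T}y_j$ are computed adaptively, with orthonormal $x_i$ and orthonormal $y_j$. Then there is a record with these queries whose matrix $S_0$ gives the same products. If $M\ge C_\eta(T+q+1)^2$, then with probability at least $1-\eta$ the record is $\nu$-regular and $S$ also satisfies (11), after enlarging $\kappa_1$ independently of $\eta$.*

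*Proof.* At each stage, let $P_X$ and $P_Y$ project onto the earlier queries of the two types. Define the replies $g_i=(I-P_Y)Sx_i$ and $g_j'=(I-P_X)S^{\mathsf T}y_j$. Each query subtracts $g_ix_i^{\mathsf T}$ or $y_jg_j'^{\mathsf T}$ from $(I-P_Y)S(I-P_X)$. At the end, $S-S_0=(I-P_Y)S(I-P_X)$, which proves the first claim.

Given the past, the block $(I-P_Y)S(I-P_X)$ is distributed as if $S$ were replaced by an independent copy. This follows by induction, because each reply is one row or column of the block in suitable orthonormal bases. Thus each reply is conditionally Gaussian with covariance $(I-P_Y)/M$ or $(I-P_X)/M$.

Let $\ell=k+2T+2q<M$, and split a reply as $g=g_\parallel+g_\perp$ along the span of the preceding vectors. Then
$$\mathbb E\|g-\widetilde g\|^2\le\mathbb E\|g_\parallel\|^2+\mathbb E(\|g_\perp\|^2-1)^2\le\frac\ell M+\frac2M+\frac{\ell^2}{M^2}\le\frac{4\ell}M .$$
By Markov's inequality, regularity fails with probability at most $2\ell^2/(M\nu^2)$.

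Bai and Yin [22] proved that $\limsup_{M\to\infty}\|S^j\|\le j+1$ almost surely for each fixed $j$. Choose $j_0$ with $(j_0+2)(\alpha/\rho)^{j_0}\le1/2$. With probability tending to one, $\|S^j\|\le j+2$ for all $j\le j_0$. Summing the Neumann series in blocks of length $j_0$ gives (11) for $S$. $\square$

### 4.3 Constructing systems with uninformative data

*Proof of Theorem 3.* The classes grow with $\kappa$, so it suffices to treat $\kappa=\kappa_0$. Write $\lambda=\mu'$, $A_j=\operatorname{diag}(\lambda+1,\dots,\lambda+j)$, and $\mathbf 1$ for a matrix of ones. Blocks of size zero are omitted.

*Part 1.* Consider
$$A(S,S')=\begin{bmatrix}\lambda I_s&0&0&B_0'^{\mathsf T}\\0&A_{r-s}&0&0\\0&0&\alpha S&0\\0&0&0&\alpha S'^{\mathsf T}\end{bmatrix},\qquad B=\begin{bmatrix}\epsilon I_s\\ \mathbf 1\\ B_0\\0\end{bmatrix}.$$
The sizes of $S$ and $S'$ differ by at most one, and $B_0,B_0'$ are fixed matrices with $s$ orthonormal columns. If $p>s$, append zero columns to $B$. These columns and the matching rows of $K$ do not affect the closed loop and are omitted below.

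If $S$ and $S'$ satisfy (11) and $\epsilon\le1$, the block triangular form gives (A1) with a fixed constant $\kappa_0/2$. The nonzero part of the matrix in (A2) is $\operatorname{diag}(\epsilon I_s,I)$ times the controllability matrix of the fixed pair $(\operatorname{diag}(\lambda I_s,A_{r-s}),[I_s;\mathbf 1])$. This pair is controllable by the Hautus test. So (A2) holds with $\epsilon=C/\gamma$, and the hypothesis gives $\epsilon\le1$ if $C_1$ is large.

Draw $S$ and $S'$ independently as in Lemma 5. A state sample is determined by one product with $S$ and one with $S'^{\mathsf T}$. A gradient sample is determined by one product with $S^{\mathsf T}$ and one with $S'$. Orthonormalize the queries, adding dummy ones where needed. Apply Lemma 5 to each matrix, conditionally on the other matrix and on the randomness of the strategy. With probability at least $1-\eta$, the true model lies in the class and both records are $\nu$-regular. We show that the data are then not informative. Averaging over $S$ and $S'$ will give the claim.

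The model $(A,B)$ with $A=A(S_0,S_0')$ lies in $\Sigma(\kappa_0/2,\gamma)$ and explains the data. The orthogonal complement of the record in the third block supplies the kernel required in Lemma 3. Let $P'$ project onto the complement, within the third block, of the $T$ vectors multiplied by $S$. Let $Q'$ project onto the complement, within the fourth block, of the $q$ vectors multiplied by $S'$. Then $P'=P'P$ and $Q'=QQ'$.

Suppose that $K$ stabilizes all models in the class that explain the data. The function
$$\Phi(z)=(1-z^{-2})\,K(z-A-BK)^{-1}Q'\in\mathbb C^{s\times N}$$
is analytic for $|z|\ge1$, including infinity. Lemma 3 and the identity
$$(z-A-BK)^{-1}=\mathcal R+GK(z-A-BK)^{-1}$$
give $\|P'G\Phi\|\le C$ on the unit circle. The inner dimension of this product is $s$, so
$$\operatorname{vol}(P'G)\operatorname{vol}(\Phi)\le\|P'G\Phi\|^s\le C .$$
By (12), $\operatorname{vol}\Phi\le Ce^{a'T}$ on the unit circle. By the Cauchy–Binet formula, $\operatorname{vol}\Phi$ is the Euclidean norm of the vector of maximal minors of $\Phi$. The maximum principle therefore gives $\operatorname{vol}\Phi(\lambda)\le Ce^{a'T}$.

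The value $\Phi(\lambda)$ does not depend on $K$. Indeed,
$$W^{\mathsf T}=\big[I_s,\ 0,\ 0,\ B_0'^{\mathsf T}(\lambda-\alpha S_0'^{\mathsf T})^{-1}\big]$$
satisfies $W^{\mathsf T}A=\lambda W^{\mathsf T}$ and $W^{\mathsf T}B=\epsilon I_s$. Hence $W^{\mathsf T}(\lambda-A-BK)=-\epsilon K$ and
$$\Phi(\lambda)=-(1-\lambda^{-2})\,\epsilon^{-1}W^{\mathsf T}Q' .$$
Applying (12) to the record of $S'$ at $z=\lambda$ gives $\operatorname{vol}\Phi(\lambda)\ge c\gamma^se^{-b'q}$. Thus $s\log\gamma\le a'T+b'q+C$, a contradiction for large $C_1$.

*Part 2.* We use a resisting oracle in the sense of [23]. Split $\mathbb R^N=\mathbb R^{r-1}\oplus\mathbb R^M$ and let $B=[\mathbf 1;B_0]$, where $B_0$ has $p$ orthonormal columns. Orthonormalize the second blocks of the queries, and choose each reply as a unit vector orthogonal to all preceding vectors. This builds a $0$-regular record. Answer the strategy according to $(\operatorname{diag}(A_{r-1},\alpha S_0),B)$, which is possible because later replies do not change earlier products.

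Let $H=(\lambda-\alpha S_0)^{-1}B_0$, and let $w$ be a real leading left singular vector of $(I-P_T)H$. It lies in the span of the record and is orthogonal to all $x_i$. By (12), $\|w^{\mathsf T}H\|\ge ce^{-b'T/p}$. For any unit vector $v\in\mathbb R^M$ orthogonal to the record, set
$$A^{(v)}=\operatorname{diag}\big(A_{r-1},\ \alpha S_0+\lambda vv^{\mathsf T}+vw^{\mathsf T}\big).$$
Every model $(A^{(v)},B)$ explains the data, so the strategy collects these same data on each of them. The second block is triangular with respect to $v$ and $v^\perp$, and (A1) holds if $\kappa_0$ is large enough.

The eigenvalue $\lambda$ has right eigenvector $v$ and left eigenvector $v^{\mathsf T}+w^{\mathsf T}(\lambda-\alpha S_0)^{-1}$. In an orthonormal basis, the unstable part is therefore diagonal with distinct fixed eigenvalues $\lambda_i$. Its input rows $\beta_i$ are rows of ones and $w^{\mathsf T}H$. The Vandermonde matrix of the $\lambda_i$ is invertible, so
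$$\sum_{j=0}^{r-1}\Big\|\sum_i\xi_i\lambda_i^j\beta_i\Big\|^2\ge c\sum_i\xi_i^2\|\beta_i\|^2\qquad\text{for all }\xi\in\mathbb R^r .$$
The singular value in (A2) is thus at least $ce^{-b'T/p}$, which is at least $1/\gamma$ for large $C_1$.

Given any $K$, we can choose $v$ so that also $K[0;v]=0$. Then $\lambda$ is an eigenvalue of $A^{(v)}+BK$, so the data are not informative. $\square$

## 5 Trading state samples for gradient samples

Call a pair $(t,g)\in[0,\infty)^2$ *achievable* if the following holds for all $\kappa,L,\eta$, all sufficiently large $\gamma$, and all $N$. Some strategy with $T\le t\log\gamma$ and $q\le g\log\gamma$ collects informative data with probability at least $1-\eta$ on every system that satisfies (1) and has its linearization in $\Sigma(\kappa,\gamma)$. Theorems 2 and 3 combine as follows.

**Corollary 2.**

1. *For all $r$ and $p$, a pair with $at+bg<s$ is not achievable. A pair with $at+bg>s$ and $bt>s$ is achievable.*
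2. *If $p\le r$, the pairs achievable by deterministic strategies have the closure $\{at+bg\ge p,\ bt\ge p\}$.*
3. *If $r\le p$ and the dimension is restricted to $N=N(\gamma)$ with $N/\log^2\gamma\to\infty$ and $\log N/\log\gamma\to0$, the achievable pairs have the closure $\{at+bg\ge r\}$.*

*Proof.* For achievability, apply Theorem 2 with $m=\lfloor t\log\gamma/s\rfloor$ and $n=\lfloor g\log\gamma/s\rfloor$. Use Variant I for the first two claims, and Variant II with $t>0$ for the third. For the converses, choose $\rho'$ and $\mu'$ so close to $\rho$ and $\mu$ that the strictly violated inequality remains violated with $a'$ and $b'$. Then apply Theorem 3. $\square$

In the second case, the total number of samples is smallest at the corner
$$t=\frac pb,\qquad g=\frac{p(b-a)}{b^2},$$
whereas $t=p/a$ is needed without gradient samples. The optimal order is thus the reverse of that in [1]. State samples are taken first, until the unstable dynamics become visible, and gradient samples then refine the gain.

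As an illustration, let $\rho=0.99$ and $\mu=1.1$. One gradient sample is then worth about $10.5$ state samples. Per unit of $p\log\gamma$, the optimum uses about $9.5$ state samples and $8.6$ gradient samples, compared with $99.5$ state samples when no adjoint is available.

## 6 Conclusions

Guaranteed controller inference needs neither the exact unstable eigenspace nor data from the linearized system. It suffices that the product of a state residual and a gradient residual is small. The two residuals decay at different rates, and the resulting threshold $aT+bq=s\log\gamma$ is sharp in the regimes of Corollary 2.

Sharpness here concerns the leading order in $\log\gamma$, and the dependence of the additive constants on $r$ and $\kappa$ has not been tracked. The lower bounds concern discrete time and guaranteed stabilization, so they do not cover randomized methods that may return a wrong gain. The analysis of Algorithm 1 assumes exact arithmetic, noise-free samples and impulses that are exponentially small in $m+n$, and the algorithm has not been tested numerically. Determining the full achievable region outside the last two cases of Corollary 2 remains open.

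## References

[1] S. W. R. Werner and B. Peherstorfer. Context-aware controller inference for stabilizing dynamical systems from scarce data. arXiv:2207.11049.

[2] H. J. van Waarde, J. Eising, H. L. Trentelman, and M. K. Camlibel. Data informativity: A new perspective on data-driven analysis and control. *IEEE Trans. Automat. Control* 65, 2020.

[3] S. W. R. Werner and B. Peherstorfer. On the sample complexity of stabilizing linear dynamical systems from data. arXiv:2203.00474.

[4] S. W. R. Werner and B. Peherstorfer. An adaptive data sampling strategy for stabilizing dynamical systems via controller inference. arXiv:2506.01816.

[5] A. Shakouri, H. J. van Waarde, T. M. J. T. Baltussen, and W. P. M. H. Heemels. Data-driven stabilization using prior knowledge on stabilizability and controllability. arXiv:2510.25452.

[6] A. Peregudin and N. T. Dinh. Minimal experiments for robust stabilization: Information, spectral geometry, and duration. arXiv:2610.02187.

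[7] Y. Hu, A. Wierman, and G. Qu. On the sample complexity of stabilizing LTI systems on a single trajectory. arXiv:2202.07187.

[8] Z. Zhang, Y. Nakahira, and G. Qu. Learning to stabilize unknown LTI systems on a single trajectory under stochastic noise. arXiv:2406.00234.

[9] L. F. Toso, L. Ye, and J. Anderson. Learning stabilizing policies via an unstable subspace representation. arXiv:2505.01348.

[10] X. Chen and E. Hazan. Black-box control for linear dynamical systems. arXiv:2007.06650.

[11] A. Tsiamis, I. Ziemann, M. Morari, N. Matni, and G. J. Pappas. Learning to control linear systems can be hard. arXiv:2205.14035.

[12] M. Dereziński, E. N. Epperly, and R. A. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842.

[13] D. Halikias, M. E. Hochstenbach, and A. Townsend. Transpose-free linear algebra. arXiv:2606.01335.

[14] C. Chen, E. N. W. Epperly, M. W. Mahoney, R. A. Meyer, and J. Urschel. A new angle on matrix-vector complexity. arXiv:2611.31955.

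[15] L. Feng, A. C. Antoulas, and P. Benner. Some a posteriori error bounds for reduced-order modelling of (non-)parametrized linear systems. *ESAIM Math. Model. Numer. Anal.* 51:2127–2158, 2017.

[16] Y. Saad and M. H. Schultz. GMRES: A generalized minimal residual algorithm for solving nonsymmetric linear systems. *SIAM J. Sci. Stat. Comput.* 7, 1986.

[17] B. L. Ho and R. E. Kalman. Effective construction of linear state-variable models from input/output functions. *Regelungstechnik* 14, 1966.

[18] W.-J. Beyn. An integral method for solving nonlinear eigenvalue problems. *Linear Algebra Appl.* 436, 2012.

[19] K. Zhou, J. C. Doyle, and K. Glover. *Robust and Optimal Control*. Prentice Hall, 1996.

[20] D. V. Voiculescu, K. J. Dykema, and A. Nica. *Free Random Variables*. American Mathematical Society, 1992.

[21] M. Bayati and A. Montanari. The dynamics of message passing on dense graphs, with applications to compressed sensing. *IEEE Trans. Inform. Theory* 57, 2011.

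[22] Z. D. Bai and Y. Q. Yin. Limiting behavior of the norm of products of random matrices and two problems of Geman–Hwang. *Probab. Theory Related Fields* 73:555–569, 1986.

[23] A. S. Nemirovsky and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
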